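\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cost}{\|\theta^P\|_{1,\infty}}

\title{The Approximability of Block Sampling in Decomposable Submodular Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel coordinate descent for decomposable submodular function minimization updates a random $1/q$ fraction of the components in each iteration, and its rate depends on how their supports overlap. We determine, for large $q$, how well the best sampling rule can be approximated in polynomial time. The threshold is $2$ for arbitrary distributions, so uniform sampling cannot be improved. For rules that sample from a fixed partition it is $\ln q/\ln\ln q$. Both hardness results have the optimal leading constant, assume only $\mathrm{P}\neq\mathrm{NP}$, and hold even when an overlap-free partition exists. Both gaps also occur in the actual convergence rate. For components with at most $d$ variables, we give a sampler with ratio $2-1/(2d-1)$.
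\end{abstract}

\section{Introduction}
A function $F:2^{[N]}\to\mathbb{R}$ is submodular if the gain from adding an element to a set never grows as the set grows. Decomposable submodular function minimization (DSFM) asks for a minimizer of a sum $\sum_{r\in[R]}F_r$ of such functions. Continuous solvers access the components through projections onto their base polytopes, which they schedule by alternating projections~\cite{nishihara} or by random coordinate descent methods (RCDM)~\cite{ene}.

Li and Milenkovic~\cite{LM} parallelized RCDM by means of \emph{incidence relations}, which record the variables on which each component depends. Their method updates a random group of $R/q$ components at a time, and its iteration bound is proportional to a parameter $\cost$ of the sampling distribution $P$. They showed that uniform sampling minimizes this parameter to within a factor of two. They also showed that a partition into $q$ equal groups without overlaps, i.e., an equitable coloring, is optimal whenever one exists, and they proposed a greedy partitioning heuristic. This raises the question of how much of the advantage of a good coloring an efficient algorithm can collect. Finding the coloring is hard, but a sampler has an easier task: it may use exponentially many groups, and it only has to avoid some of the overlaps.

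Here, we show that in the worst case essentially none of the advantage can be collected. Even if an overlap-free partition exists, it is NP-hard to beat uniform sampling by any fixed factor once $q$ is large. Insisting on a partition is worse by an unbounded factor: the best achievable ratio is $(1+o(1))\ln q/\ln\ln q$, the maximum load of $q$ random balls in $q$ bins. On the other hand, the ratio two can be improved for every fixed bound on the size of the supports. Table~\ref{tab} summarizes these findings.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
& Prior work~\cite{LM} & \multicolumn{2}{c|}{This work}\\ \cline{2-4}
& Achievable & Achievable & NP-hard\\ \hline
All distributions & $2$ & -- & $2-o(1)$\\ \hline
Balanced partitions & no guarantee & $(1+o(1))\frac{\ln q}{\ln\ln q}$ & $(1-o(1))\frac{\ln q}{\ln\ln q}$\\ \hline
Supports of size $\le d$ & $2$ & $2-\frac{1}{2d-1}$ & tends to $2$ as $d\to\infty$\\ \hline
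\end{tabular}
\caption{Approximation ratios for minimizing $\cost$. The $o(1)$ terms vanish as $q\to\infty$.}
\label{tab}
\end{table}

The effect of the sampling on the step sizes of parallel coordinate descent was analyzed in~\cite{RT,QR}. The closest hardness results concern coloring. Guruswami and Sinop~\cite{GS} proved that for $q$-colorable graphs it is NP-hard to miscolor less than about a $1/(33q)$ fraction of the edges, and the constant was improved in~\cite{AOTW}. Starting from $2$-to-$1$ games, the authors of~\cite{GS} also obtained the fraction $1/q-O(\ln q/q^2)$. Our reduction yields $(1-o(1))/q$ from parallel repetition alone. The sampling problem requires more, namely hyperedges of size nearly $q$ in which no color repeats, and control of their most frequent color. The rainbow coloring results of~\cite{GL} use hyperedges in which colors repeat, and the scheduling results of~\cite{Sandeep} concern the worst hyperedge rather than a typical one.

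Our construction uses long codes~\cite{BGS} with distinctness constraints, as in~\cite{DMR,GS}, and lets many neighbors of one vertex take part in a test, as in Feige's reduction for set cover~\cite{Feige}. We take the number of colors to be much larger than the number of labels. In this regime, the analysis needs neither Fourier expansions nor an invariance principle.

\section{Background, Notation and Problem Formulation}
Let $S_r\subseteq[N]$ be the set of elements on which $F_r$ depends. We say that $i$ and $r$ are \emph{incident} if $i\in S_r$. For $C\subseteq[R]$, put $\mu_i^C=|\{r\in C:i\in S_r\}|$, and assume that $\mu_i=\mu_i^{[R]}\ge1$ for all $i$. Let $\cB_r$ be the base polytope of $F_r$. The continuous form of DSFM is
\[
\min\; g(y)=\tfrac12\|Ay\|_2^2\quad\text{s.t.}\quad y_r\in\cB_r\ \text{for all } r,\qquad\text{where } Ay=\textstyle\sum_r y_r .
\]

Throughout, $q$ is an integer that divides $R$, and we write
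\[
\alpha=1/q,\qquad K=R/q,\qquad \lambda_i=\max\{1,\alpha\mu_i\},\qquad L=\ln q/\ln\ln q .
\]
All $o(1)$ terms refer to $q\to\infty$ and are uniform in the instance. A distribution $P$ on subsets $C\subseteq[R]$ is \emph{$\alpha$-proper} if $\Pb(r\in C)=\alpha$ for every $r$. For $i\in S_r$, define
\[
\theta^P_{r,i}=\E[\mu_i^C\mid r\in C],\qquad \cost=\sum_{i\in[N]}\max_{r:\,i\in S_r}\theta^P_{r,i}.
\]
One iteration of the parallel RCDM of~\cite{LM} draws $C\sim P$. For each $r\in C$, it replaces $y_r$ by the projection of $(y_{r,i}-(Ay)_i/\theta^P_{r,i})_{i\in S_r}$ onto $\cB_r$. The projection is taken in the norm given by $\|y\|_\theta^2=\sum_r\sum_{i\in S_r}\theta^P_{r,i}y_{r,i}^2$.

\begin{lemma}[\cite{LM}]\label{known}
For any $\alpha$-proper $P$, the parallel RCDM converges linearly with rate $1-4\alpha/(N\cost+2)$, and $\cost\ge\sum_i\lambda_i$. If $C$ is a uniformly random $K$-subset, then $\theta^P_{r,i}=1+\frac{K-1}{R-1}(\mu_i-1)\le2\lambda_i$.
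\end{lemma}

Our problem is to minimize $\cost$, given the sets $S_r$. We also make use of the averages
\begin{equation}\label{avg}
\bar\theta_i^P=\frac1{\mu_i}\sum_{r:\,i\in S_r}\theta^P_{r,i}=\frac{\E[(\mu_i^C)^2]}{\alpha\mu_i},
\end{equation}
which satisfy $\sum_i\bar\theta_i^P\le\cost$. A \emph{balanced partition} splits $[R]$ into groups $C_1,\dots,C_q$ of size $K$. We identify it with the uniform distribution on its groups, for which $\cost=\sum_i\max_c\mu_i^{C_c}$. It is \emph{overlap-free} if all $\mu_i^{C_c}\le1$. In that case $\cost=N$, which is optimal among all $\alpha$-proper distributions.

A \emph{Label Cover} instance consists of a biregular bipartite graph with sides $U,V$, and a map $\pi_{uv}:\Z_t\to\Z_t$ for each edge. Its \emph{value} is the largest fraction of edges that satisfy $\pi_{uv}(a_u)=a_v$, over all labelings $a:U\cup V\to\Z_t$.

\begin{theorem}[\cite{ALMSS,Raz,Feige}]\label{LC}
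There is a constant $c_0$ such that for every $\delta\in(0,1/2]$, it is NP-hard to distinguish value $1$ from value at most $\delta$, for instances in which $t$ and all degrees are at most $\delta^{-c_0}$.
\end{theorem}

\section{The Complexity of Sampling with Incidence Relations}
We start with our main result and the reduction behind it. We then describe the matching algorithms, and finally turn from $\cost$ to actual convergence rates. Proofs that do not appear here are given in the Supplement.

\begin{theorem}\label{main}
For every $\epsilon>0$ and every sufficiently large fixed $q$, it is NP-hard to distinguish between the following two cases, for incidence structures in which $\mu_i\le q$ and $|S_r|$ is bounded by a function of $q$.
\begin{itemize}
\item[(a)] There is an overlap-free balanced partition.
\item[(b)] Every $\alpha$-proper distribution has $\cost\ge\sum_i\bar\theta^P_i\ge(2-\epsilon)N$, and every balanced partition has $\cost\ge(1-\epsilon)LN$.
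\end{itemize}
\end{theorem}

Uniform sampling has $\cost\le 2N$ in both cases. Hence, in case (b), every balanced partition is worse than uniform sampling by a factor of at least $(1-\epsilon)L/2$, however it is computed.

\subsection{The Reduction}
Set $n=\lceil\ln^3q\rceil$ and $\delta=n^{-4}$, and take an instance from Theorem~\ref{LC}. Then $n$ and $t$ are polylogarithmic in $q$. Let $m=\lfloor q/t\rfloor$.

\textbf{Components.} There is one component $(u,x)$ for each $u\in U$ and each map $x:\Z_t\to[q]$. Thus $R=|U|q^t$.

\textbf{Slots.} A \emph{slot} over $v\in V$ is a pair $(u,\omega)$, where $u$ is a neighbor of $v$ and $\omega:\Z_t\times\Z_t\to[q]$ is an array. The slot \emph{selects} the components $(u,x^h)$, $h\in\Z_t$, given by
\[
x^h_a=\omega\big(\pi_{uv}(a),\,a+h\big).
\]
A slot is \emph{valid} if no value is repeated within a row $\omega(j,\cdot)$. Two slots \emph{clash} if, for some $j$, their $j$-th rows have a value in common.

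\textbf{Elements.} There is one element for each $v\in V$ and each sequence of $m$ valid, pairwise nonclashing slots over $v$. It is incident to the components that its slots select.

For fixed $q$, this construction takes polynomial time and $|S_r|$ is bounded. If two selections of one element have the same $u$, then their $a$-th coordinates come from different positions in row $\pi_{uv}(a)$, and therefore differ. Hence $\mu_i=mt\le q$ for all $i$.

Suppose that a labeling satisfies all edges, and give $(u,x)$ the color $x_{a_u}$. The $q$ color classes have equal sizes. The colors seen by an element over $v$ are the $mt$ entries in row $a_v$ of its slots, and these are distinct. So value $1$ leads to case (a).

\subsection{Loads in the Unsatisfiable Case}
In this subsection, the Label Cover instance has value at most $\delta$. Let $\Pb_v$ and $\E_v$ refer to a uniformly random element $i$ over $v$. By regularity, a uniformly random $v$ then gives a uniformly random $i\in[N]$.

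Let $\Q_v$ be the law of a slot in which $u$ and all entries of $\omega$ are independent and uniform. Under both laws, we attach to each slot an independent uniform mark in $[0,1]$. The marks only serve to split events into parts of prescribed probabilities.

Let $\cI$ be the set of components $(u,x)$ with $x$ injective. Under $\Pb_v$, two coordinates of a selected map coincide with probability at most $1/q$. Therefore
\begin{equation}\label{inj}
\E_v\,\mu_i^{\cI}\ge mt(1-t^2/q)=(1-o(1))q .
\end{equation}

The following lemma is the key step. It states that no group of components can use the absence of clashes to keep several slots from hitting it at once.

\begin{lemma}\label{slots}
Fix $s\le n$ of the $m$ slot positions.
\begin{itemize}
\item[1)] For any $v$ and any sets $G_1,\dots,G_s$ of slots, the $\Pb_v$-probability that the $s$ slots lie in $G_1,\dots,G_s$, respectively, is at most $(1+o(1))\prod_l\Q_v(G_l)$.
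\item[2)] For each $C\subseteq\cI$, there is a set $V_C$ of at most $2|V|/n$ vertices with the following property. Suppose that $v\notin V_C$ and $\E_v\mu_i^C\le n/2$. Let $G$ be a set of valid slots, each of which selects a member of $C$, and let $\beta=\Q_v(G)$. Then all $s$ slots lie in $G$ with $\Pb_v$-probability at least
\[
\beta^s-\frac{2s(s-1)}{mn}\,\beta^{s-1}.
\]
\end{itemize}
\end{lemma}

We apply the lemma with $s\le 2$ and with $s$ of order $L$. In both cases, the resulting bound is the one attained by independent Poisson loads of mean one.

\begin{lemma}\label{second}
Every $C\subseteq\cI$ satisfies $\frac1N\sum_i(\mu_i^C-1)(\mu_i^C-2)\ge1-o(1)$.
\end{lemma}

\begin{lemma}\label{maxload}
Every partition $C_1,\dots,C_q$ of $\cI$ satisfies $\frac1N\sum_i\max_c\mu_i^{C_c}\ge(1-o(1))L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
It remains to show that value at most $\delta$ leads to case (b). Let $P$ be $\alpha$-proper, draw $C\sim P$ and an independent uniform $i$, and put $X=\mu_i^{C\cap\cI}$. By~\eqref{inj}, $\E X=1-o(1)$. Since $X^2=(X-1)(X-2)+3X-2$, Lemma~\ref{second} gives $\E X^2\ge2-o(1)$. As $\alpha\mu_i\le1$, equation~\eqref{avg} yields $\sum_i\bar\theta_i^P\ge(2-o(1))N$. The claim about partitions follows by applying Lemma~\ref{maxload} to their restrictions to $\cI$.
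\end{proof}

The first bound also covers samplers that are given only as randomized polynomial-time procedures. If such a sampler has $\cost\le(2-\epsilon)N$, then the nonnegative quantity in Lemma~\ref{second}, evaluated at $C\cap\cI$, has mean at most $1-\epsilon+o(1)$. By Markov's inequality it is at most $1-\epsilon/2$ with constant probability, which is impossible if the value is at most $\delta$. Finding such a sampler in case (a) would therefore imply $\mathrm{NP}=\mathrm{RP}$.

Nor does the first bound depend on the particular weights $\theta^P$. Suppose that weights $\vartheta$ give an expected separable overapproximation~\cite{RT,QR}, meaning that $\E\|\sum_{r\in C}y_r\|_2^2\le\alpha\sum_{r,i}\vartheta_{r,i}y_{r,i}^2$ whenever each $y_r$ is supported on $S_r$. Taking $y$ to be the indicator of the incidences of $i$ shows that the average of $\vartheta_{r,i}$ over these incidences is at least $\bar\theta_i^P$.

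We also obtain the graph coloring statement mentioned in the introduction.

\begin{corollary}
For every $\epsilon>0$ and all large $q$, it is NP-hard to distinguish $q$-colorable multigraphs from those in which every $q$-coloring leaves at least a $(1-\epsilon)/q$ fraction of the edges monochromatic.
\end{corollary}
\begin{proof}
For each element, place a clique on its incident components. This gives at most $Nq^2/2$ edges, and value $1$ makes the graph $q$-colorable. Suppose that the value is at most $\delta$. Let $X_c$ count the components in $\cI$ of color $c$ that are incident to a random element. By Lemma~\ref{second} and~\eqref{inj},
\[
\textstyle\sum_c\E X_c(X_c-1)\ge\sum_c(2\E X_c-1-o(1))=(1-o(1))q .
\]
So at least $(1-o(1))Nq/2$ edges are monochromatic.
\end{proof}

\subsection{Efficient Sampling Strategies}
By Lemma~\ref{known}, uniform sampling matches the first bound of Theorem~\ref{main}. The second is matched by a standard balls-and-bins argument.

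\begin{lemma}\label{upper}
A balanced partition with $\cost\le(1+o(1))L\sum_i\lambda_i$ can be found in deterministic polynomial time.
\end{lemma}

The supports in our reduction grow with $q$. This is unavoidable, as the following sampler shows. It uses the rounding of Srinivasan~\cite{Srin}. Given real numbers with an integer sum, this procedure rounds each of them up or down in linear time, preserves the sum and all the means, and makes all pairwise covariances nonpositive. Forming groups to obtain strictly negative correlations is an idea from scheduling~\cite{BSS}.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: Sampling a Group of $K$ Components}\\ \hline
1: Order the elements uniformly at random.\\
2: Let $\Gamma_i$ be the set of $r$ for which $i$ comes first in $S_r$, and let $\Gamma_0=\{r:S_r=\emptyset\}$.\\
3: Round the numbers $\alpha|\Gamma_i|$ to integers $K_i$ as in~\cite{Srin}.\\
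4: Independently choose a uniform $K_i$-subset of each $\Gamma_i$, and output their union.\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{arity}
Suppose that $|S_r|\le d$ for all $r$, where $d\ge2$. The distribution $P$ of Algorithm 1 is $\alpha$-proper, and $\theta^P_{r,i}\le\big(2-\frac1{2d-1}\big)\lambda_i$ for all $i\in S_r$.
\end{theorem}

For graph cuts decomposed into edges, the ratio is $5/3$. We do not know the optimal ratio for fixed $d$.

\subsection{Actual Convergence Rates}
Lemma~\ref{known} is only an upper bound, so it remains to check that the two gaps are visible in the iterates. Define the \emph{relaxation time} $T(P)$ of the parallel RCDM on a DSFM instance by
\[
e^{-1/T(P)}=\sup_{y^{(0)}}\,\limsup_{k\to\infty}\big(\E[g(y^{(k)})]-\min g\big)^{1/k}.
\]

Take the incidence structure of the reduction and put $\ell=R^3$. We keep the components and build a new ground set $[N']$ from $\ell$ identical periods. A period lists, for $i=1,\dots,N$, a run of $\ell$ copies of $i$ followed by one \emph{connector}. A copy of $i$ is incident to the same components as $i$, and a connector is incident to all components.

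A \emph{routing} assigns to each edge $\{e,e+1\}$ of the path on $[N']$ a component $r_e$ incident to both ends. We require that $r_e\ne r_{e+1}$ and that the assignment repeats in every period. A routing is \emph{cyclic} if, along each run, it cycles through all components incident to that run. Since $\mu_i\ge3$, any admissible choice along the runs extends to the edges at the connectors.

Given a routing, let $F_r$ be the cut function of the edges assigned to $r$, plus a modular function with coefficient vector $y_r^*$. We choose $y^*_{r,e}$ to be nonzero exactly on the prescribed incidences, with $\sum_ry_r^*=0$. The resulting instance has the prescribed incidence relations, and $\min g=g(y^*)=0$.

\begin{theorem}\label{rates}
Let $T_0=qN'^2/\pi^2$. For every routing, uniform sampling has $T(P)\le(2+o(1))T_0$.
\begin{itemize}
\item[(a)] If the Label Cover value is $1$, one balanced partition has $T(P)=(1+o(1))T_0$ for all routings.
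\item[(b)] If the value is at most $\delta$, then for a cyclic routing every $\alpha$-proper $P$ has $T(P)\ge(2-o(1))T_0$. Moreover, every balanced partition has $T(P)\ge(1-o(1))LT_0$ for some routing.
\end{itemize}
\end{theorem}

In particular, for every $\epsilon>0$ it is NP-hard to approximate $\min_PT(P)$ within a factor of $2-\epsilon$, even when the functions are given explicitly.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

\section{Proof of Lemma~\ref{slots}}
Under $\Pb_v$, the neighbors $u$ are independent and uniform. For each $j$, the entries in the $j$-th rows form a uniformly random sequence of distinct values, independently for different $j$. Hence any $s$ slots have the law $\Q_v^{\otimes s}$, conditioned on being valid and pairwise nonclashing. The conditioning event has probability at least $1-s^2t^3/q=1-o(1)$. This proves part 1). We prove part 2) in three steps.

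\textbf{Step 1: The set $V_C$.} For $u\in U$ and a uniformly random map $x:\Z_t\to[q]$, put
\[
\rho_u=\Pb[(u,x)\in C],\qquad w_u(a)=\max_{c\in[q]}\Pb[(u,x)\in C\mid x_a=c].
\]
Let $c_a$ attain the maximum, and let $H$ be the number of $a$ with $x_a=c_a$. Since $H\le1+\binom H2$,
\[
\sum_aw_u(a)=q\,\E[1_{(u,x)\in C}\,H]\le q\rho_u+q\,\E\binom H2\le q\rho_u+\frac{t^2}{q}.
\]
Call $u$ \emph{light} if $q\rho_u\le n^2$. For light $u$, the sum above is at most $2n^2$. Define
\[
W_v=\max_{j\in\Z_t}\ \E_{u}\Big[1_{u\text{ light}}\sum_{a:\,\pi_{uv}(a)=j}w_u(a)\Big],
\]
where $u$ is a uniform neighbor of $v$. Label each $v$ by a maximizing $j$. Label the vertices of $U$ at random, so that a light $u$ receives $a$ with probability at least $w_u(a)/(2n^2)$. The expected fraction of satisfied edges is at least the average of $W_v/(2n^2)$. Thus the average of $W_v$ is at most $2n^2\delta=2/n^2$. By Markov's inequality, $V_C=\{v:W_v>1/n\}$ has at most $2|V|/n$ members.

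\textbf{Step 2: No single entry makes $G$ likely.} Let $v$ and $G$ be as in the lemma, and put $\bar\rho=\E_u\rho_u$. Under $\Pb_v$, given $u$, each selected map is uniform on a set that contains all injective maps. As $C\subseteq\cI$, it follows that $\E_v\mu_i^C\ge mt\bar\rho\ge q\bar\rho/2$. Hence $\bar\rho\le n/q$. In particular, at most a $1/n$ fraction of the neighbors of $v$ are not light. Under $\Q_v$, each $x^h$ is a uniformly random map, so also
\begin{equation}\label{betasmall}
\beta\le t\bar\rho\le tn/q .
\end{equation}

Now condition $\Q_v$ on $u$ and on $\omega(j,b)=c$. The map $x^h$ reads this entry only if $a=b-h$ satisfies $\pi_{uv}(a)=j$. In that case, $(u,x^h)\in C$ has probability at most $w_u(a)$. Otherwise it has probability $\rho_u$. We take a union bound over $h$ when $u$ is light, and use the trivial bound $1$ when it is not. This gives
\begin{equation}\label{entry}
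\Q_v\big(G\mid\omega(j,b)=c\big)\le\frac1n+W_v+t\bar\rho\le\frac3n .
\end{equation}

\textbf{Step 3: Clashes within $G$.} For a position $e=(j,b)$, let $f_e(c)$ be the left side of~\eqref{entry}, and put $z_e=f_e(\omega(e))$. Under $\Q_v$, the $t^2$ variables $z_e$ are independent, lie in $[0,3/n]$, and have mean $\beta$. Let $\kappa$ be the probability that two independent slots with law $\Q_v$ both lie in $G$ and clash. By a union bound and the Cauchy--Schwarz inequality,
\[
\kappa\le\frac1{q^2}\sum_{j,c}\Big(\sum_bf_{(j,b)}(c)\Big)^2\le\frac t{q^2}\sum_{e,c}f_e(c)^2=\frac tq\,\E\Big[1_G\sum_ez_e\Big].
\]
Put $D=\sum_{e\ne e'}z_ez_{e'}$, so that $\E D\le t^4\beta^2$. From $(\sum_ez_e)^2\le\frac3n\sum_ez_e+D$, we get $\sum_ez_e\le3/n+\sqrt D$. Using the Cauchy--Schwarz inequality once more, and then~\eqref{betasmall}, we obtain for large $q$
\[
\kappa\le\frac tq\Big(\frac{3\beta}n+\sqrt{\beta\,\E D}\Big)\le\frac{t\beta}q\Big(\frac3n+t^2\sqrt\beta\Big)\le\frac{4\beta}{mn}.
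\]
Thus $s$ independent slots all lie in $G$ and are pairwise nonclashing with probability at least $\beta^s-\binom s2\kappa\beta^{s-2}$. The slots in $G$ are valid, so this event is contained in the conditioning event from the start of the proof. Conditioning can only raise its probability, which proves part 2).

\section{Proof of Lemma~\ref{second}}
The function $\psi(X)=(X-1)(X-2)$ is nonnegative on the integers. It therefore suffices to show that $\E_v\psi(X)\ge1-o(1)$ for $X=\mu_i^C$ and each $v\notin V_C$. If $\E_vX\ge3$, this follows from Jensen's inequality.

Suppose that $\E_vX<3$. Let $G$ be the set of all valid slots that select a member of $C$, and let $Y$ be the number of slots of $i$ that lie in $G$. Either $X=Y=0$ or $1\le Y\le X$. Since $\psi$ is nondecreasing on the positive integers, $\psi(X)\ge\psi(Y)$.

Put $\nu=m\Q_v(G)$. Lemma~\ref{slots} with $s=1$ gives $\nu\le\E_vY\le(1+o(1))\nu$, so $\nu<3$. With $s=2$, it gives $\E_vY(Y-1)\ge\nu^2-\nu^2/m-4\nu/n$. Consequently,
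\[
\E_v\psi(Y)=\E_vY(Y-1)-2\E_vY+2\ge(\nu-1)^2+1-o(1).
\]

\section{Proof of Lemma~\ref{maxload}}
Call a color $c$ \emph{good} at $v$ if $v\notin V_{C_c}$. On average over $v$, at most $2q/n$ colors are not good. So for all but a $2/\sqrt n$ fraction of the vertices, at most $q/\sqrt n$ colors are not good. Fix such a vertex $v$ and an $\epsilon\in(0,1)$. It suffices to prove that
\[
\E_v\max_c\mu_i^{C_c}\ge(1-\epsilon-o(1))L .
\]
We may assume that $\E_v\mu_i^{C_c}\le L$ for all $c$, as otherwise there is nothing to prove. Then part 2) of Lemma~\ref{slots} applies to every good color. The remaining colors have total expected load at most $Lq/\sqrt n=o(q)$. By~\eqref{inj}, the good colors have total expected load $(1-o(1))q$.

\textbf{Step 1: Events of equal probability.} One slot may select several components of the same color. Let $G_{c,z}$ be the set of valid slots that select at least $z$ members of $C_c$. A single slot under $\Pb_v$ has the law $\Q_v$ conditioned on validity, so
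\[
\sum_{z=1}^t\ \sum_{c\text{ good}}m\,\Q_v(G_{c,z})\ge(1-o(1))q .
\]
Since $\sum_z1/(4z^2)<1/2$, there is a $z\le t$ for which the inner sum is at least $q/(4z^2)$. Fix this $z$ and set
\[
\beta=\frac1{8z^2m},\qquad s=\Big\lceil\frac{(1-\epsilon)L}z\Big\rceil .
\]
Using the marks, choose inside each $G_{c,z}$ with $c$ good $\lfloor\Q_v(G_{c,z})/\beta\rfloor$ disjoint sets of probability $\beta$. This produces at least $2q-q=q$ sets. Keep $q$ of them and call them $G_1,\dots,G_q$. A slot selects at most $t$ colors, so it lies in at most $t$ of these sets.

Let $Z$ count the pairs $(a,I)$ with $a\in[q]$, $I\subseteq[m]$ and $|I|=s$, such that all slots with positions in $I$ lie in $G_a$. If $Z>0$, some color has load at least $sz\ge(1-\epsilon)L$. It remains to show that $\Pb_v(Z>0)=1-o(1)$.

\textbf{Step 2: The first moment.} Put $M=q\binom ms\beta^s$. We have $(s-1)z\le L$, and hence $s(s-1)z^2\le2L^2$. By part 2) of Lemma~\ref{slots},
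\[
\E_vZ\ge M\Big(1-\frac{16s(s-1)z^2}n\Big)\ge M\Big(1-\frac{32L^2}n\Big)=(1-o(1))M .
\]

\textbf{Step 3: The second moment.} Consider pairs $(a,I)$ and $(a',I')$ with $|I\cap I'|=h$. As $2s\le n$, part 1) of Lemma~\ref{slots} shows that both are counted with probability at most
\[
(1+o(1))\,\beta^{2s-2h}\,\Q_v(G_a\cap G_{a'})^h .
\]
The terms with $h=0$ contribute at most $(1+o(1))M^2$. For $h\ge1$, we have $\sum_{a,a'}\Q_v(G_a\cap G_{a'})^h\le qt\beta^h$, because a slot lies in at most $t$ sets. There are at most $\binom ms\binom shm^{s-h}$ choices of $(I,I')$. Since $m\beta\le1$,
\[
\E_vZ^2\le(1+o(1))\Big(M^2+Mt\sum_{h=1}^s\binom sh(m\beta)^{s-h}\Big)\le(1+o(1))\big(M^2+Mt2^s\big).
\]
Next, $M2^{-s}\ge q(16z^2s)^{-s}$. We use $s\le(1-\epsilon)L/z+1$, $2\ln z\le z$ and $z\le t$ to obtain
\[
s\ln(16z^2s)\le(1-\epsilon)L\big(\ln(16(L+1))+1\big)+O(\ln\ln q)\le(1-\epsilon+o(1))\ln q .
\]
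Hence $M/(t2^s)\ge q^{\epsilon-o(1)}$. We conclude that $\Pb_v(Z>0)\ge(\E_vZ)^2/\E_vZ^2=1-o(1)$.

\section{Proof of Lemma~\ref{upper}}
Fix $\epsilon>0$ and let $s_i=\lceil(1+\epsilon)L\lambda_i\rceil$. For integers $X\ge0$ and $s\ge1$, we have $X\le s+\binom Xs$. So every balanced partition satisfies
\[
\cost\le\sum_i\Big(s_i+\sum_c\binom{\mu_i^{C_c}}{s_i}\Big).
\]
In a uniformly random balanced partition, $s_i$ given components all belong to $C_c$ with probability at most $q^{-s_i}$. For large $q$, the expectation of the sum over $c$ is therefore at most
\[
q\binom{\mu_i}{s_i}q^{-s_i}\le q\Big(\frac{e\lambda_i}{s_i}\Big)^{s_i}\le q\Big(\frac eL\Big)^{(1+\epsilon)L}=o(1).
\]
Given an assignment of some of the components, the remaining contribution to each $\mu_i^{C_c}$ is hypergeometric. The conditional expectation of the bound can thus be computed in polynomial time. Assigning the components one at a time without increasing it yields $\cost\le(1+\epsilon+o(1))L\sum_i\lambda_i$. Letting $\epsilon$ tend to zero slowly with $q$ proves the lemma.

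\section{Proof of Theorem~\ref{arity}}
Condition on the order of the elements, and put $\gamma_i=\alpha|\Gamma_i|$. Each component is chosen with probability $\alpha$. Hence $P$ is $\alpha$-proper, and conditioning on $r\in C$ does not bias the order.

Two distinct components are both chosen with probability at most $\alpha^2$. For different groups, this follows from the nonpositive covariances. Within $\Gamma_i$, the probability is proportional to $\E K_i(K_i-1)$. It would equal $\alpha^2$ if $K_i$ were binomial, and $K_i$ has the least variance among integer variables with mean $\gamma_i$. In particular, $\E[\mu_i^C\mid r\in C]\le1+\alpha\mu_i$ for $i\in S_r$.

If $r\in\Gamma_i$, we can say more, because all of $\Gamma_i$ is incident to $i$:
\[
\E[\mu_i^C\mid r\in C]\le\frac{\E K_i^2}{\gamma_i}+\alpha\mu_i-\gamma_i=1+\alpha\mu_i-\Big(1-\frac{\operatorname{Var}K_i}{\gamma_i}\Big).
\]
If $\gamma_i\le1$, the term in parentheses equals $\gamma_i$. If $\gamma_i>1$, then $\operatorname{Var}K_i\le\gamma_i-1$, and the term is at least $1/\gamma_i$. Since $\gamma_i\le\lambda_i$ and $\lambda_i\ge1$, it is at least $\gamma_i/\lambda_i^2$ in both cases.

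Now average over the order, and put $\eta=1/(2d-1)$. Components $r,r'$ incident to $i$ both lie in $\Gamma_i$ with probability $1/|S_r\cup S_{r'}|\ge\eta$. So $\E[\gamma_i1_{r\in\Gamma_i}]\ge\eta\alpha\mu_i$, and
\[
\theta^P_{r,i}\le1+\alpha\mu_i\Big(1-\frac\eta{\lambda_i^2}\Big)\le1+\lambda_i-\frac\eta{\lambda_i}\le(2-\eta)\lambda_i .
\]
In the last inequality, the two sides differ by $(\lambda_i-1)(1-\eta-\eta/\lambda_i)$, which is nonnegative as $\eta\le1/3$.

\section{Proof of Theorem~\ref{rates}}
Fix a routing and an $\alpha$-proper $P$. The edges of each component form a matching. The feasible points are therefore parametrized by $\phi\in[-1,1]^{N'-1}$: the vector $y-y^*$ has entry $\phi_e$ at $(r_e,e)$, entry $-\phi_e$ at $(r_e,e+1)$, and zeros elsewhere. With $\phi_0=\phi_{N'}=0$ and $c_e=\theta^P_{r_e,e}+\theta^P_{r_e,e+1}$, define
\[
\Lambda=\max_{y\ne y^*}\frac{\|y-y^*\|_\theta^2}{\|Ay\|_2^2}=\max_{\phi\ne0}\frac{\sum_ec_e\phi_e^2}{\sum_e(\phi_e-\phi_{e-1})^2}.
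\]
We first show that
\begin{equation}\label{sandwich}
\Big(1-\frac\alpha\Lambda\Big)^2\le e^{-1/T(P)}\le1-\frac{2\alpha}{1+\Lambda}.
\end{equation}

\textbf{The upper bound.} This part follows the analysis in~\cite{LM}. Let $y^+$ be the next iterate. Let $\tilde y$ be the result of updating all blocks, and put $\Delta=\tilde y-y$. We have
\begin{align*}
\E g(y^+)&\le g(y)+\alpha\big(\langle\nabla g(y),\Delta\rangle+\tfrac12\|\Delta\|_\theta^2\big),\\
\E\tfrac12\|y^+-y^*\|_\theta^2&=\tfrac12\|y-y^*\|_\theta^2+\alpha\big(\langle\Delta,\tilde y-y^*\rangle_\theta-\tfrac12\|\Delta\|_\theta^2\big),\\
\langle\Delta,\tilde y-y^*\rangle_\theta&\le-\langle\nabla g(y),\tilde y-y^*\rangle .
\end{align*}
The first line uses $(\sum_{r\in C}\Delta_{r,e})^2\le\mu_e^C\sum_{r\in C}\Delta_{r,e}^2$ and the definition of $\theta^P$. The third is the optimality condition for the projections. For $\Phi(y)=g(y)+\frac12\|y-y^*\|_\theta^2$, they give
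\[
\E\Phi(y^+)\le\Phi(y)-\alpha\langle\nabla g(y),y-y^*\rangle=\Phi(y)-2\alpha g(y).
\]
Since $g\le\Phi\le(1+\Lambda)g$, the upper bound follows.

\textbf{The lower bound.} Let $\Delta=y^+-y$ now denote the actual step. The optimality conditions give $\langle\nabla g(y),\Delta\rangle\le-\|\Delta\|_\theta^2\le-\|\Delta\|_2^2$. At most two blocks can move at any element, so $\frac12\|A\Delta\|_2^2\le\|\Delta\|_2^2$. Hence $g$ never increases.

The point $y^*$ is the unique zero of $g$ and lies in the relative interior of the feasible set. A trajectory that starts close enough to $y^*$ therefore stays in a region where each projection is a projection onto the affine hull of $\cB_r$. In this region,
\[
\E[y^+-y^*]=(I-\alpha Q)(y-y^*),
\]
where $Q$ is the operator on the feasible directions that is self-adjoint for $\langle\cdot,\cdot\rangle_\theta$ and satisfies $\langle Q\xi,\xi\rangle_\theta=\|A\xi\|_2^2$. Its least eigenvalue is $1/\Lambda$. Take $y^{(0)}-y^*$ to be a small corresponding eigenvector. By Jensen's inequality, $\E g(y^{(k)})\ge(1-\alpha/\Lambda)^{2k}g(y^{(0)})$, which proves~\eqref{sandwich}.

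\textbf{The value of $\Lambda$.} The sequence $c_e\in[2,2R]$ has period $p=N'/\ell$. Let $\bar c$ be its mean over a period. The partial sums of $c_e-\bar c$ are at most $2Rp$ in absolute value. Write $\nabla\phi=(\phi_e-\phi_{e-1})_e$. Summation by parts gives
\[
\Big|\sum_e(c_e-\bar c)\phi_e^2\Big|\le2Rp\sum_e|\phi_e^2-\phi_{e-1}^2|\le4Rp\,\|\phi\|_2\|\nabla\phi\|_2\le4RpN'\|\nabla\phi\|_2^2 .
\]
Moreover, $\max_\phi\|\phi\|_2^2/\|\nabla\phi\|_2^2=1/(4\sin^2\frac{\pi}{2N'})=N'^2/\pi^2+O(1)$. Hence $\Lambda=(\bar c+O(R/\ell))N'^2/\pi^2$. As $\ell=R^3$ and $R\ge q$, inequality~\eqref{sandwich} yields
\[
T(P)=(1+o(1))\,\frac{\bar c}2\,T_0 .
\]

It remains to evaluate $\bar c$. The edges at connectors contribute $O(R/\ell)=o(1)$, and a copy of $i$ has the same weights $\theta^P_{r,i}$ as $i$. Thus $\bar c/2\le2+o(1)$ for uniform sampling. If the value is $1$, the overlap-free partition of the original structure has $\bar c/2=1+o(1)$.

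Suppose now that the value is at most $\delta$. For a cyclic routing, $\bar c/2=\frac1N\sum_i\bar\theta_i^P+O(R^2/\ell)$, and this is at least $2-o(1)$ by the proof of Theorem~\ref{main}. Given a balanced partition, let the routing alternate, along the copies of $i$, between two incident components from a group that maximizes $\mu_i^{C_c}$. If this maximum is $1$, use any two incident components. Then $\bar c/2=\cost/N+o(1)\ge(1-o(1))L$ by Lemma~\ref{maxload}, which completes the proof.

\end{document}
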